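# How much correction does the Picard iteration need to converge strongly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial shrinking projection algorithm without extrapolating step can be read as a Picard iteration with corrections, $y_{n+1}=Ty_n+e_n$. We ask how small the corrections of a strongly convergent algorithm can be, when $T$ is a nonexpansive mapping with a fixed point and is known only through the values $Ty_n$. In every Hilbert space, any nonsummable sequence of upper bounds on $\|e_n\|$ can be met. In infinite dimensions, no algorithm always has both summable corrections and outputs converging strongly to a fixed point. This holds even for proximal mappings, with arbitrary post-processing and, in separable spaces, with randomization. In $\mathbb R^d$, a deterministic algorithm makes $\{y_n\}$ itself converge with $\sum\|e_n\|\le K\operatorname{dist}(y_0,\operatorname{Fix}(T))$. The infimum of the possible constants $K$ lies between $\sqrt{\lfloor d/2\rfloor}$ and $\sqrt{\lceil d/2\rceil}$, so it equals $\sqrt{d/2}$ for even $d$.

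## 1. Introduction

Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. The Picard iteration $y_{n+1}=Ty_n$ may diverge, as rotations show. It converges weakly when $T$ is firmly nonexpansive. In 1976, Rockafellar [17] proved that weak convergence then persists for

$$y_{n+1}=Ty_n+e_n,\qquad n\ge0, \tag{1.1}$$

provided that $\sum\|e_n\|<\infty$. Strong convergence can fail when $e_n\equiv0$. This was shown by Genel and Lindenstrauss [9] for firmly nonexpansive mappings, by Güler [10] for proximal mappings (see also [2]), and by Hundal [12] for alternating projections. The Cesàro means of the iterates converge weakly [1], but Bauschke and Tung [3, 4] recently showed that they need not converge strongly for firmly nonexpansive mappings or for alternating projections.

Strong convergence is usually obtained by changing the iteration. Halpern [11] introduced the scheme

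$$y_{n+1}=\alpha_ny_0+(1-\alpha_n)Ty_n. \tag{1.2}$$

It converges strongly if $\alpha_n$ decreases to zero and $\sum\alpha_n=\infty$ [21]. The conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ alone are insufficient [18].

Another device is the shrinking projection method of Takahashi, Takeuchi and Kubota [19]. Building on Malitsky and Semenov [15] and Dong et al. [7], Tan, Xu and Li [20] proposed the following version for two nonexpansive mappings $S$ and $T$:

$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_{n+1}=(1-\nu_n)w_n+\nu_n\big(\lambda_nSy_n+(1-\lambda_n)Ty_n\big),\\
C_{n+1}=\{u\in C_n:\|y_{n+1}-u\|^2\le(1-\nu_n)\|w_n-u\|^2+\nu_n\|y_n-u\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0 .
\end{cases}\tag{1.3}$$

Its target is the set of solutions of the hierarchical problem $x=P_{\operatorname{Fix}(T)}Sx$ that are also fixed by $S$, namely $\Omega=\operatorname{Fix}(S)\cap\operatorname{Fix}(T)$. Their convergence theorem requires $\liminf\nu_n>0$ and $\sup\nu_n<1$.

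For $S=T$, the second line of (1.3) is (1.1) with $e_n=(1-\nu_n)(w_n-Ty_n)$. Thus the sequence $\{x_n\}$ watches a Picard iteration and corrects it with gain $1-\nu_n$. This suggests a question about all algorithms: *how small can the corrections be if strong convergence is to be guaranteed?* We give three answers.

1. Any bounds $\|e_n\|\le\varepsilon_n$ with $\sum\varepsilon_n=\infty$ can be met by (1.3) (Section 3).
2. In infinite dimensions, summable corrections cannot guarantee strong convergence, even for proximal mappings. The corrections may be adaptive, their sum may depend on $T$, and the output may be any function of the observed values (Section 4).
3. In $\mathbb R^d$, consider deterministic algorithms that make $\{y_n\}$ itself converge to a fixed point. The optimal worst-case ratio of $\sum\|e_n\|$ to $\operatorname{dist}(y_0,\operatorname{Fix}(T))$ lies between $\sqrt{\lfloor d/2\rfloor}$ and $\sqrt{\lceil d/2\rceil}$ (Section 5).

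The last two are the main results. Each counterexample cited above defeats a particular iteration or averaging rule, whereas the second result applies to every rule within Rockafellar's error criterion. We know of no earlier study of the constant in the third.

Several ideas in the proofs come from elsewhere. The chain of quarter circles in Section 4 is Hundal's [12]. The lower bounds use resisting oracles [16] and diagonal arguments like those for sequence transformations in [6]. Playing a sum against a sum of squares in orthogonal directions is familiar from convex body chasing [8]. The upper bound in Section 5 is guided by the fact that nonexpansive dynamics is isometric on its limit sets [5].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The metric projection onto a nonempty closed convex set $C$ satisfies

$$\|u-P_Cx\|^2+\|x-P_Cx\|^2\le\|x-u\|^2,\qquad x\in H,\ u\in C. \tag{2.1}$$

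For a continuous convex function $f$, the point $t=\operatorname{prox}_fy$ is the minimizer of $f+\frac12\|\cdot-y\|^2$. It is characterized by $y-t\in\partial f(t)$. The mapping $\operatorname{prox}_f$ is firmly nonexpansive, and its fixed points are the minimizers of $f$.

**Definition 2.1.** A *deterministic algorithm* starts at $y_0$. After seeing $Ty_0,\dots,Ty_n$, it chooses the next point $y_{n+1}$ and an *output* $x_{n+1}$ as arbitrary functions of $y_0$ and these values. Its *corrections* are $e_n=y_{n+1}-Ty_n$. If $H$ is separable, a *randomized algorithm* may also use a random seed $\omega$. Its rules are required to be jointly measurable in the seed and the data.

Runs on different mappings are always compared with the same seed.

**Lemma 2.2** ([22]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $b_n\to0$. Then $a_n\to0$.*

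**Lemma 2.3** ([17]). *Let $f$ be continuous and convex with a minimizer. If $\sum\|y_{n+1}-\operatorname{prox}_fy_n\|<\infty$, then $\{y_n\}$ converges weakly to a minimizer of $f$.*

**Lemma 2.4** ([14]). *Every nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.5.** *Let $f,f'$ be continuous and convex, and let $t=\operatorname{prox}_fy$. If $f'=f$ near $t$, or if $f'\ge f$ and $f'(t)=f(t)$, then $t=\operatorname{prox}_{f'}y$.*

*Proof.* In both cases $\partial f(t)\subset\partial f'(t)$. ∎

## 3. The inertial shrinking projection algorithm with small corrections

Since $w_n$ is an extrapolated point, we take the mappings to be defined on all of $H$.

**Theorem 3.1.** *Let $S,T:H\to H$ be nonexpansive with $\Omega=\operatorname{Fix}(S)\cap\operatorname{Fix}(T)\neq\emptyset$. Let $\{\delta_n\}$ be bounded, let $\{\lambda_n\}$ lie in a compact subinterval of $(0,1)$, and let*

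$$\nu_n\in[0,1],\qquad \limsup_{n\to\infty}\nu_n>0,\qquad \sum_{n=0}^\infty(1-\nu_n)=\infty. \tag{3.1}$$

*Take $C_0=H$ and any $x_{-1},x_0,y_0\in H$. Then the sequences $\{x_n\}$ and $\{y_n\}$ in (1.3) converge strongly to $P_\Omega x_0$.*

*Proof.* **Step 1.** We show that $\{x_n\}$ converges and $\{y_n\}$ is bounded, using only $\nu_n\in[0,1]$. Proving convergence before identifying the limit follows [13].

The inequality defining $C_{n+1}$ is affine in $u$. It holds on $\Omega$ by nonexpansiveness and the convexity of $\|\cdot\|^2$. Hence the sets $C_n$ are closed, convex and decreasing, and they contain $\Omega$. By (2.1),

$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2\qquad(m\ge n\ge0).$$

Also $\|x_n-x_0\|\le\operatorname{dist}(x_0,\Omega)$. Thus $x_n\to p\in\bigcap C_n$ with $\|p-x_0\|\le\operatorname{dist}(x_0,\Omega)$, and $w_n\to p$. Since $p\in C_{n+1}$,

$$\|y_{n+1}-p\|^2\le\nu_n\|y_n-p\|^2+(1-\nu_n)\|w_n-p\|^2. \tag{3.2}$$

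In particular, $\{y_n\}$ is bounded.

**Step 2.** We identify the limit. By (3.1), (3.2) and Lemma 2.2, $y_n\to p$. Take a subsequence along which $\nu_n\to\nu>0$ and $\lambda_n\to\lambda\in(0,1)$. The second line of (1.3) gives $p=\lambda Sp+(1-\lambda)Tp$. For $z\in\Omega$ it follows that

$$\|p-z\|^2\le\|p-z\|^2-\lambda(1-\lambda)\|Sp-Tp\|^2 .$$

Therefore $Sp=Tp=p$, and $p=P_\Omega x_0$. ∎

**Corollary 3.2.** *Let $\varepsilon_n\ge0$ and $\sum\varepsilon_n=\infty$. There is a deterministic algorithm such that $\|e_n\|\le\varepsilon_n$ for all $n$, and $x_n,y_n\to P_{\operatorname{Fix}(T)}y_0$, for every nonexpansive $T:H\to H$ with a fixed point.*

*Proof.* In (1.3) take $S=T$, $\lambda_n=1/2$, $\delta_n=0$, $x_0=y_0$ and

$$1-\nu_n=\min\Big\{\frac12,\ \frac{\varepsilon_n}{1+\|x_n-Ty_n\|}\Big\}.$$

Then $\|e_n\|\le\varepsilon_n$. The denominators are bounded by Step 1, so the resulting sequence $\{\nu_n\}$ satisfies (3.1). ∎

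## 4. Algorithms with summable corrections

**Theorem 4.1.** *Let $H$ be infinite dimensional and let $y_0\in H$. For every deterministic algorithm there is a convex $1$-Lipschitz function $f:H\to[0,\infty)$ with a zero such that, for $T=\operatorname{prox}_f$, the following assertion is false:*

$$\sum_{n=0}^\infty\|e_n\|<\infty\quad\text{and}\quad\{x_n\}\text{ converges strongly to a point of }\operatorname{Fix}(T). \tag{4.1}$$

*If $H$ is separable, then for every randomized algorithm there is such an $f$ for which (4.1) fails with positive probability.*

The idea is to push the iterates along a curve of radius $1/k$ that has no strong limit. If the algorithm does not resist, its outputs must follow the curve. Resisting costs a fixed multiple of $1/k$. We repeat this in orthogonal subspaces for $k=1,2,\dots$.

*Proof.* Suppose that (4.1) holds almost surely for every such $f$. A deterministic algorithm is treated as one with a single seed. We write $t_n=\operatorname{prox}_fy_n$, and $\mathbb P_f$ for probabilities concerning the run on $f$.

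**Step 1.** We construct the building blocks.

Choose an orthonormal family $\{\xi_i:i\ge1\}\cup\{\zeta_{k,l}:k\ge1,\ l\ge0\}$. Let $H_k$ be the closed span of $\{\zeta_{k,l}:l\ge0\}$.

Fix $k$. Divide the quarter circle from $\zeta_{k,l}$ to $\zeta_{k,l+1}$ into $2^l$ equal arcs, and list the initial points of all arcs in order as $v_0,v_1,\dots$. Let $\theta_j$ be the length of the $j$-th arc. If $v_j=\cos\phi\,\zeta_{k,l}+\sin\phi\,\zeta_{k,l+1}$ with $0\le\phi<\pi/2$, put $b_j=-\sin\phi\,\zeta_{k,l}+\cos\phi\,\zeta_{k,l+1}$. Then

$$v_{j+1}=\cos\theta_j\,v_j+\sin\theta_j\,b_j,\qquad \langle b_j,v_i\rangle\ge0\ \ (i\ge j),\qquad v_j\rightharpoonup0,\qquad \sum\theta_j^2<\infty. \tag{4.2}$$

Let $\mathcal A_k$ consist of the affine functions

$$u\mapsto\langle c-u,b_j\rangle,\qquad u\mapsto\frac1{4k}-\langle u-c,v_j\rangle,$$

where $j\ge0$ and $c\in\{-v_i/k:i\ge0\}$. The family $\mathcal A=\bigcup_k\mathcal A_k$ is countable. Each $h\in\mathcal A_k$ is $1$-Lipschitz, depends only on the component in $H_k$, and satisfies $h(u)\le\|u\|+2$.

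Let $\mathcal G$ be the countable family of functions $\max\{0,\eta_1h_1,\dots,\eta_mh_m\}$ with $m\ge0$, $h_i\in\mathcal A$ and rational $\eta_i\in(0,1]$. For a sequence $s=(s_i)$ of signs, put

$$g_s(u)=\sup_{i\ge1}4^{-i}\big|\langle u,\xi_i\rangle-s_i2^{-i}\big| .$$

**Step 2.** We show that $s$ can be chosen so that, for every $\varphi\in\mathcal G$, the run on $f_s=\max\{g_s,\varphi\}$ almost surely satisfies $f_s(t_n)>0$ for all $n$.

Fix $\varphi$ and the seed. Call $s$ *bad* if $f_s(t_n)=0$ for some $n$, and consider the first such $n$.

Choose $m$ with $4^{-m}(\|t_j\|+1)<f_s(t_j)$ for all $j<n$. If $s'$ agrees with $s$ in the first $m$ places, then $f_{s'}=f_s$ near these points $t_j$. By Lemma 2.5, the two runs produce the same $y_n$. We may take $s'$ to be eventually $+1$. Hence $y_n$ belongs to a countable set that depends only on $\varphi$ and the seed.

On the other hand, $\langle t_n,\xi_i\rangle=s_i2^{-i}$ and $f_s(t_n\pm\xi_i)=4^{-i}$. Since $y_n-t_n\in\partial f_s(t_n)$, we get $|\langle y_n-t_n,\xi_i\rangle|\le4^{-i}<2^{-i}$. So $s_i$ is the sign of $\langle y_n,\xi_i\rangle$, and $y_n$ determines $s$.

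Thus, for each seed, only countably many $s$ are bad for some $\varphi\in\mathcal G$. This settles the deterministic case. In the randomized case, $f_s(y)$ and $\operatorname{prox}_{f_s}y$ are jointly continuous in $(s,y)$, so the bad pairs $(s,\omega)$ form a measurable set. Fubini's theorem, with independent fair signs, gives the required $s$.

Fix this $s$ and write $g=g_s$. Call $f=\max\{g,\varphi\}$, $\varphi\in\mathcal G$, *admissible* if it has a zero.

**Step 3.** We show that small modifications preserve the beginning of a run.

For $\eta\in(0,1]$, an *$\eta$-extension* of $f$ is the supremum of $f$ and at most countably many functions $\eta'h$, with $h\in\mathcal A$ and rational $\eta'\in(0,\eta]$. Such an extension $f'$ is convex and $1$-Lipschitz, and

$$f\le f'\le\max\{f,\eta(\|\cdot\|+2)\}.$$

Let $f$ be admissible, $N\ge0$ and $\varepsilon>0$. By Step 2, for all sufficiently small $\eta$,

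$$\mathbb P_f\big(\eta(\|t_n\|+2)\le f(t_n)\text{ for all }n<N\big)\ge1-\varepsilon .$$

On this event, Lemma 2.5 shows that the runs on $f$ and on any $\eta$-extension have the same $t_n,e_n$ for $n<N$, and the same $x_n,y_n$ for $n\le N$. We say that $\eta$ *freezes $N$ steps of $f$ with error $\varepsilon$*.

**Step 4.** We prove the following claim.

*Let $f$ be admissible and built from $g$ and $\mathcal A_1,\dots,\mathcal A_{k-1}$. Let $N\ge0$, $\eta\in(0,1]$ and $r=1/k$. There are $N'>N$, a point $c\in H_k$ with $\|c\|=r$, and an admissible $\eta$-extension $f'$ of $f$, whose added affine functions lie in $\mathcal A_k$ and vanish at $c$, such that*

$$\mathbb P_{f'}\Big(\sum_{N\le n<N'}\|e_n\|>\frac r8\Big)>\frac14 . \tag{4.3}$$

Assume that the claim is false. Put $\sigma_n=\sum_{N\le i<n}\|e_i\|$ for $N\le n\le\infty$. By (4.2), after discarding finitely many $v_j$ and renumbering, we have

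$$\prod_{j\ge0}\cos\theta_j\ge\frac34,\qquad \mathbb P_f\big(|\langle y_N,v_0\rangle|\le r/8\big)\ge\frac78 .$$

Put $c=-rv_0$, and let $z$ be a zero of $f$ orthogonal to $H_k$. We shall choose positive rational weights $\eta\ge\eta_0\ge\eta_1\ge\cdots$ and set

$$f_0=f,\qquad f_{j+1}=\max\{f_j,\ \eta_j\langle c-\cdot\,,b_j\rangle\}.$$

Every $f_j$ vanishes at $z+c$. Since the claim is false,

$$\mathbb P_{f_j}(\sigma_\infty\le r/8)\ge3/4. \tag{4.4}$$

By (4.2), both $f_j$ and $f_{j+1}$ are nonincreasing in the direction $v_j$. In the run on either function, the subgradient inequality therefore gives $\langle t_n-y_n,v_j\rangle\ge0$. Consequently, in both runs,

$$\langle y_n-c,v_j\rangle+\sigma_n\quad\text{is nondecreasing in }n\ge N. \tag{4.5}$$

Define $\rho_0=7r/8$ and $\rho_{j+1}=\rho_j\cos\theta_j-2^{-j-4}r$. Then $\rho_j\ge\frac{21}{32}r-\frac18r>\frac r2$. Let $G(j,n)$ be the event $\{\langle y_n-c,v_j\rangle+\sigma_n\ge\rho_j\}$. We construct inductively times $M_j\ge N$ with

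$$\mathbb P_{f_j}\big(G(j,M_j)\big)\ge\tfrac34+2^{-j-3}. \tag{4.6}$$

For $j=0$, take $M_0=N$. Suppose that $f_j$ and $M_j$ have been chosen.

*The outputs follow the curve.* By (4.4) and (4.6), the event $B=G(j,M_j)\cap\{\sigma_\infty\le r/8\}$ has probability greater than $1/2$ in the run on $f_j$. On $B$, (4.5) gives

$$\langle t_n-c,v_j\rangle\ge\langle y_n-c,v_j\rangle>r/4\qquad(n\ge M_j). \tag{4.7}$$

Consider the auxiliary function

$$\tilde f=\max\{f_j,\ \tilde\eta\,(r/4-\langle\cdot-c,v_j\rangle)\},$$

which vanishes at $z+c+rv_j$. Choose a rational $\tilde\eta$ that freezes $M_j$ steps of $f_j$ with error less than $\mathbb P_{f_j}(B)-1/2$. By (4.7) and Lemma 2.5, the *entire* runs on $f_j$ and $\tilde f$ coincide with probability greater than $1/2$.

The outputs on $\tilde f$ converge almost surely to a zero of $\tilde f$, and every such zero $u$ satisfies $\langle u-c,v_j\rangle\ge r/4$. Hence there is $N_j>\max\{M_j,j\}$ with

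$$\mathbb P_{f_j}\big(\langle x_{N_j}-c,v_j\rangle\ge r/8\big)\ge1/2. \tag{4.8}$$

*The iterates advance along the curve.* Choose $\eta_j$, no larger than $\eta$ and the previous weights, to freeze $N_j$ steps of $f_j$ with error $2^{-j-5}$. By (4.5) and (4.6),

$$\mathbb P_{f_{j+1}}\big(G(j,n)\big)\ge\tfrac34+2^{-j-3}-2^{-j-5}\qquad(n\ge N_j).$$

By Lemma 2.3, the iterates on $f_{j+1}$ almost surely converge weakly to a zero of $f_{j+1}$. So for some $n=M_{j+1}\ge N_j$ we have $\langle y_n-c,b_j\rangle\ge-2^{-j-4}r$ with probability at least $1-2^{-j-5}$. When this inequality and $G(j,n)$ both hold, (4.2) yields

$$\langle y_n-c,v_{j+1}\rangle+\sigma_n\ge\cos\theta_j\big(\langle y_n-c,v_j\rangle+\sigma_n\big)-2^{-j-4}r\ge\rho_{j+1}.$$

This proves (4.6) for $j+1$ and completes the induction.

The function $f_\infty=\sup_jf_j$ vanishes at $z+c$ and is an $\eta_j$-extension of $f_j$ for each $j$. By (4.8),

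$$\mathbb P_{f_\infty}\big(\langle x_{N_j}-c,v_j\rangle\ge r/8\big)\ge1/4\qquad\text{for all }j .$$

But the outputs on $f_\infty$ converge strongly almost surely, and $v_j\rightharpoonup0$. Thus $\langle x_{N_j}-c,v_j\rangle\to0$ almost surely. This contradiction proves the claim.

**Step 5.** We construct a function on which the corrections are not almost surely summable.

Start from $f^{(0)}=g$, $N^{(0)}=0$ and $\eta^{(0)}=1$. For $k\ge1$, apply Step 4 to $f^{(k-1)},N^{(k-1)},\eta^{(k-1)}$ to obtain $f^{(k)},N^{(k)}$ and $c_k$. Then choose $\eta^{(k)}\le\eta^{(k-1)}$ to freeze $N^{(k)}$ steps of $f^{(k)}$ with error $1/8$.

The function $f^*=\sup_kf^{(k)}$ vanishes at $\sum_is_i2^{-i}\xi_i+\sum_kc_k$. The last series converges because its terms are orthogonal and $\|c_k\|=1/k$. By (4.3), each event

$$A_k=\Big\{\sum_{N^{(k-1)}\le n<N^{(k)}}\|e_n\|>\frac1{8k}\Big\}$$

has probability at least $1/8$ in the run on $f^*$. By our assumption, there is $M<\infty$ for which $A=\{\sum_n\|e_n\|\le M\}$ has probability at least $15/16$. Integrating the total correction over $A$, we obtain

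$$M\ge\sum_{k\ge1}\frac{\mathbb P_{f^*}(A\cap A_k)}{8k}\ge\sum_{k\ge1}\frac1{128k}=\infty,$$

a contradiction. ∎

**Corollary 4.2.** *Let $H$ be infinite dimensional.*

(i) *Let $\varepsilon_n\ge0$. A deterministic algorithm with $\|e_n\|\le\varepsilon_n$, whose outputs converge strongly to a fixed point for every nonexpansive $T:H\to H$ that has one, exists if and only if $\sum\varepsilon_n=\infty$.*

(ii) *Fix starting points and parameters as in Theorem 3.1, except that $\sum(1-\nu_n)<\infty$. Then, for some proximal mapping $S=T$ with a fixed point, the sequence $\{x_n\}$ in (1.3) converges to a point outside $\operatorname{Fix}(T)$.*

*Proof.* Part (i) combines Corollary 3.2 and Theorem 4.1. For (ii), Step 1 of the proof of Theorem 3.1 shows that $\{x_n\}$ converges and that $e_n=(1-\nu_n)(w_n-Ty_n)$ is absolutely summable whenever $S=T$ has a fixed point. Now apply Theorem 4.1. ∎

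**Remark 4.3.** Iterating $T=\operatorname{prox}_f$ is also the Mann iteration with weight $1/2$ for the nonexpansive mapping $2T-I$, and the gradient method with unit step for the Moreau envelope of $f$. Theorem 4.1 therefore applies to these methods. Inertial terms or other perturbations with summable norms cannot make them always converge strongly, whatever averaging or extrapolation is applied afterwards.

## 5. The least total correction in Euclidean spaces

In $\mathbb R^d$, the Cesàro means of the uncorrected iteration already converge [1]. The question is therefore how to make $\{y_n\}$ itself converge. Let $K_d$ be the infimum of the numbers $K$ for which some deterministic algorithm satisfies

$$y_n\to p\in\operatorname{Fix}(T),\qquad\sum_{n=0}^\infty\|e_n\|\le K\operatorname{dist}(y_0,\operatorname{Fix}(T)) \tag{5.1}$$

for every $y_0$ and every nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with a fixed point.

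Our algorithm waits until the orbit nearly closes a loop and then jumps to the center of that loop. Fix a nonincreasing sequence $\{\beta_k\}\subset(0,1]$. Put $L=\|y_0-Ty_0\|/2$, $c_{-1}=y_0$ and $\ell_{-1}=1$. In round $k\ge0$, compute $a_j=T^jc_{k-1}$ until, for the first time, some $i\ge0$ satisfies

$$j-i\ge\ell_{k-1},\qquad\|a_j-a_i\|\le\beta_k^2L/3. \tag{5.2}$$

Take the largest such $i$ and set

$$\ell_k=j-i,\qquad c_k=\frac{a_i+\dots+a_{j-1}}{\ell_k}. \tag{5.3}$$

Replace $a_j$ by $c_k$ and begin the next round. The only correction in round $k$ is $c_k-a_j$.

**Theorem 5.1.** *Let $m=\lceil d/2\rceil$ and $\varepsilon>0$. Suppose that*

$$10\sum_{k=0}^\infty(k+1+m)\sqrt{d\beta_k}\le\varepsilon. \tag{5.4}$$

*Then the algorithm (5.2)–(5.3) satisfies (5.1) with $K=\sqrt m+\varepsilon$.*

*Proof.* If $Ty_0=y_0$, all iterates equal $y_0$. Otherwise, rescale so that $z=P_{\operatorname{Fix}(T)}y_0$ satisfies $\|y_0-z\|=1$. Then $0<L\le1$. The closed unit ball $U$ about $z$ is convex and invariant under $T$, so it contains all iterates. By compactness, every round ends.

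Denote the loop $a_i,\dots,a_j$ of round $k$ by $p_{k,0},\dots,p_{k,\ell_k}$, and put

$$r_k^2=\frac1{\ell_k}\sum_{i<\ell_k}\|p_{k,i}-c_k\|^2 .$$

For every point $q$,

$$\frac1{\ell_k}\sum_{i<\ell_k}\|p_{k,i}-q\|^2=r_k^2+\|c_k-q\|^2. \tag{5.5}$$

Taking $q=z$ gives $r_k^2+\|c_k-z\|^2\le\|c_{k-1}-z\|^2$. Hence

$$\sum_{k\ge0}r_k^2\le1. \tag{5.6}$$

**Step 1.** We show that $c_k$ belongs to

$$W_k=\{q\in U:\|T^iq-q\|\le\beta_k\text{ for }0\le i\le\ell_k\}.$$

Drop the index $k$ and put $\eta=\beta^2/3$. For $0\le i\le\ell$ and $0\le j<\ell$, nonexpansiveness and (5.2) show that $T^ip_j$ is within $\eta$ of $p_{(i+j)\bmod\ell}$. Therefore

$$\|T^ic-p_{(i+j)\bmod\ell}\|\le\|c-p_j\|+\eta .$$

Take the root mean square over $j$ and use (5.5). This gives $r^2+\|T^ic-c\|^2\le(r+\eta)^2$. Since $r,\eta\le1$, we obtain $\|T^ic-c\|^2\le3\eta=\beta^2$.

The sets $W_k$ are decreasing and invariant under $T$. Thus $W_k$ also contains the centers and loops of all later rounds.

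**Step 2.** We show that different loops are nearly orthogonal.

Again drop the index $k$. For $q\in W_k$ and $0\le i\le j\le\ell$,

$$\|p_j-q\|\le\|T^{j-i}p_i-T^{j-i}q\|+\beta\le\|p_i-q\|+\beta .$$

Going around the rest of the loop gives

$$\|p_i-q\|\le\|p_0-q\|+\beta\le\|p_\ell-q\|+2\beta\le\|p_j-q\|+3\beta .$$

So the distances from $q$ to the points of the loop differ by at most $3\beta$. For $q=c_k$ this yields

$$\big|\,\|p_{k,i}-c_k\|-r_k\big|\le3\beta_k\qquad(0\le i\le\ell_k). \tag{5.7}$$

Since $U$ has diameter $2$, the squared distances differ by at most $12\beta$. For $q,q'\in W_k$, the identity

$$2\langle p_i-p_j,q-q'\rangle=\big(\|p_i-q'\|^2-\|p_j-q'\|^2\big)-\big(\|p_i-q\|^2-\|p_j-q\|^2\big)$$

therefore gives $|\langle p_i-p_j,q-q'\rangle|\le12\beta$. Averaging over $j<\ell$ and using Step 1, we obtain, for all loop points,

$$|\langle p_{k,i}-c_k,\ p_{l,j}-c_l\rangle|\le12\beta_k\qquad(l>k). \tag{5.8}$$

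**Step 3.** We show that every loop after the first has two nearly orthogonal radii.

Let $l\ge1$. The numbers $\langle p_{l,i}-c_l,p_{l,0}-c_l\rangle$, $0\le i<\ell_l$, have sum zero, and the first is nonnegative. Consecutive ones differ by at most $2\beta_{l-1}$, because the loop lies in $W_{l-1}$. Hence the first nonpositive one satisfies

$$|\langle p_{l,i}-c_l,\ p_{l,0}-c_l\rangle|\le2\beta_{l-1}. \tag{5.9}$$

**Step 4.** Put $s_k=7\sqrt{d\beta_k}$. We show that at most $m$ indices $l\ge k$ satisfy $r_l>s_k$.

Suppose that there are $m+1$ such indices. Take one radius from the earliest of these loops, and the two radii in (5.9) from each of the others. This gives $2m+1\ge d+1$ vectors.

By (5.7), their norms exceed $s_k-3\beta_k\ge4\sqrt{d\beta_k}$. By (5.8) and (5.9), their pairwise inner products have absolute value at most $12\beta_k$. The Gram matrix of any $d+1$ of them is thus strictly diagonally dominant, and hence nonsingular. This is impossible in $\mathbb R^d$.

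**Step 5.** We prove (5.1).

At most $m$ of the $r_l$ exceed $s_0$. By (5.6) and the Cauchy–Schwarz inequality, their sum is at most $\sqrt m$. By Step 4, at most $k+1+m$ of the $r_l$ lie in $(s_{k+1},s_k]$. Since $s_k\to0$, (5.7) and (5.4) give

$$\sum_n\|e_n\|\le\sum_k(r_k+3\beta_k)\le\sqrt m+\sum_k\big((k+1+m)s_k+3\beta_k\big)\le\sqrt m+\varepsilon .$$

Finally, let $p$ be a cluster point of $\{c_k\}$. It is a fixed point because $\|Tc_k-c_k\|\le\beta_k\to0$. All iterates after round $k$ lie in the ball about $p$ of radius $\|c_k-p\|$. Therefore $y_n\to p$. ∎

For the lower bound we introduce slower and slower rotations in orthogonal planes. One coordinate is reserved to hide them from the algorithm until they are needed.

**Theorem 5.2.** *Let $d\ge2$. If a deterministic algorithm started at $y_0=0$ satisfies (5.1) for every nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with a fixed point, then $K\ge\sqrt{\lfloor d/2\rfloor}$.*

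*Proof.* Put $m=\lfloor d/2\rfloor$ and write $\mathbb R^d=V\times\mathbb R$. Decompose $V$ orthogonally as $V_1\oplus\dots\oplus V_m$, where $\dim V_1\in\{1,2\}$ and the other summands are planes. Fix $\varepsilon\in(0,1/2)$ and set

$$D=\sqrt{m+\varepsilon^2},\qquad A=(2+K)D,\qquad M=A+\frac{3A^2}{2\varepsilon},\qquad\Delta=\{v\in V:\|v\|\le M\}.$$

We supply answers $t_n$ to the queries $y_n=(u_n,h_n)$ of the algorithm. Let $R$ be an affine isometry of $V$ and let $h\in(0,\varepsilon)$. A history $(y_i,t_i)_{i<n}$ is *compatible with $(R,h)$* if

$$\|t_i-t_j\|\le\|y_i-y_j\|,\qquad\|t_i-(Rv,h)\|<\|y_i-(v,h)\| \tag{5.10}$$

for all $i,j<n$ and $v\in\Delta$. Since $\Delta$ is compact, compatibility survives small changes of $R$ and $h$.

**Step 1.** We show that a compatible history can be continued forever with the same $R$.

Given the next query $y_n$, move $h$ slightly so that $h\ne h_n$. For sufficiently small $\kappa\in(0,|h_n-h|)$, the assignments

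$$y_i\mapsto t_i\quad(i<n),\qquad(v,a)\mapsto(Rv,h)\quad(v\in\Delta,\ |a-h|\le\kappa)$$

define a nonexpansive mapping, by (5.10) and compactness. Let $t_n$ be the value at $y_n$ of an extension given by Lemma 2.4. Comparing with the face of the slab nearer to $y_n$, we get, for $v\in\Delta$,

$$\|t_n-(Rv,h)\|^2\le\|u_n-v\|^2+(|h_n-h|-\kappa)^2<\|y_n-(v,h)\|^2 .$$

So the longer history is compatible with $(R,h)$.

Repeat this with summable changes of $h$ inside $(0,\varepsilon)$, and let $h^*\in[0,\varepsilon]$ be the limit. The non-strict form of (5.10) holds for the infinite history and $h^*$. By Lemma 2.4, there is a nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with

$$Ty_n=t_n\quad(n\ge0),\qquad T(v,h^*)=(Rv,h^*)\quad(v\in\Delta). \tag{5.11}$$

**Step 2.** Suppose that $R$ has a fixed point $c$ with $\|c\|\le\sqrt m$. Write $t_n=(R(u_n+\tau_n),h_n')$. We show that

$$\sum_{n\ge0}\|\tau_n\|\le\varepsilon. \tag{5.12}$$

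The point $z=(c,h^*)$ is fixed by $T$, and $\|z\|\le D$. By (5.1), $\sum\|e_n\|\le KD\le A$. It follows that $\|t_n-z\|\le\|y_n-z\|\le(1+K)D$ and $\|y_n\|\le A$. For $v\in\Delta$, (5.11) gives

$$\|u_n+\tau_n-v\|^2+(h_n'-h^*)^2\le\|u_n-v\|^2+(h_n-h^*)^2 .$$

Take $v=u_n-(M-A)\tau_n/\|\tau_n\|$, or $v=u_n$ if $\tau_n=0$. Then

$$2(M-A)\|\tau_n\|\le(h_n-h^*)^2-(h_n'-h^*)^2 .$$

Moreover, $(h_{n+1}-h^*)^2-(h_n'-h^*)^2\le2A\|e_n\|$. Summation yields

$$2(M-A)\sum_n\|\tau_n\|\le A^2+2A\sum_n\|e_n\|\le3A^2,$$

which is (5.12).

**Step 3.** We force a correction of almost $1$ in each of $m$ successive stages.

Begin with the empty history and $N_0=0$. At stage $k$, the history of length $N_{k-1}$ determines $y_{N_{k-1}}$. Choose a unit vector $c_k\in V_k$ with $\langle c_k,u_{N_{k-1}}\rangle\le0$.

Let $R_1$ act as $v\mapsto2c_1-v$ on $V_1$ and as the identity on the other summands. For $k\ge2$, obtain $R_k$ from $R_{k-1}$ by adding a rotation of $V_k$ about $c_k$. Choose its angle nonzero but so small that the current history remains compatible. The isometry $R_k$ fixes $c_1+\dots+c_k$, which has norm $\sqrt k$. Every fixed point of $R_k$ has $V_k$-component $c_k$.

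Continue the history forever by Step 1 with $R=R_k$. By (5.1), $\{u_n\}$ converges. Its limit is fixed by $R_k$, since $\tau_n\to0$ and $e_n\to0$. Thus the numbers $q_n=\|P_{V_k}u_n-c_k\|$ tend to zero. They also satisfy

$$q_{N_{k-1}}\ge1,\qquad q_{n+1}\ge q_n-\|\tau_n\|-\|e_n\| .$$

Choose $N_k>N_{k-1}$ with $q_{N_k}\le\varepsilon$. By (5.12),

$$\sum_{N_{k-1}\le n<N_k}\|e_n\|\ge1-2\varepsilon .$$

If $k<m$, keep only the first $N_k$ queries and answers and pass to the next stage. This history determines the corrections just counted, and it is compatible with $(R_k,h)$ for some $h\in(0,\varepsilon)$.

The mapping $T$ obtained at stage $m$ realizes all the retained histories and has a fixed point of norm at most $D$. Hence

$$m(1-2\varepsilon)\le K\sqrt{m+\varepsilon^2}.$$

Letting $\varepsilon\to0$ gives $K\ge\sqrt m$. ∎

Combining Theorems 5.1 and 5.2, we obtain the following.

**Corollary 5.3.** *For every $d\ge1$,*

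$$\sqrt{\lfloor d/2\rfloor}\le K_d\le\sqrt{\lceil d/2\rceil}.$$

*In particular, $K_d=\sqrt{d/2}$ for even $d$.*

**Remark 5.4.** (i) For $T=-I$ we have $\|y_{n+1}\|\ge\|y_n\|-\|e_n\|$. So even an algorithm that knows $T$ needs $K\ge1$. Hence $K_1=K_2=1$, and on the line and in the plane, not knowing $T$ does not increase the optimal constant. We have not determined $K_d$ for odd $d\ge3$.

(ii) Theorem 5.1 bounds the total correction. It makes no claim about the number of iterations.

(iii) Proximal mappings with a fixed point need no correction in $\mathbb R^d$, by Lemma 2.3. Theorem 4.1 is therefore not a limiting case of Theorem 5.2.
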